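\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
{\theorembodyfont{\upshape}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{examp}[thm]{Example}}
\numberwithin{equation}{section}
\newcommand{\ox}{\overline{x}}
\newcommand{\fs}{\widehat{\partial}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\cl}{\operatorname{cl}}
\newenvironment{pf}{\noindent\textbf{Proof. }}{\hfill$\square$\par\medskip}
\begin{document}

\begin{center}
\textbf{A SCALAR PROOF OF THE OPTIMALITY CONDITION FOR SHARP IDEAL SOLUTIONS
IN SET OPTIMIZATION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small\textbf{Abstract:} We give a short proof of the necessary
condition of Durea and Florea for sharp ideal minima of set-valued maps. After
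one scalarization, it needs only the triangle inequality and the classical sum
rule for real functions, and it works under weaker hypotheses. We also give
brief, separate proofs of their main calculus rules.}

\section{Introduction}

The purpose of this note is to simplify the proof of the result in which the
paper \cite{DF} of Durea and Florea culminates, namely \cite[Proposition
4.8]{DF}. It asserts that a sharp ideal minimum $\ox$ of a set-valued map $F$
on a set $M$ satisfies
\[
\mu y^{\ast}(e)D_{X^{\ast}}\subset\partial(y^{\ast}\circ F)(\ox)
+(\ell+\mu)y^{\ast}(e)\,\partial d_{M}(\ox),
\]
where $\mu$ is the modulus of sharpness in the direction $e$, $\ell$ is a
Lipschitz constant, and $y^{\ast}$ is a positive functional with
$y^{\ast}(e)>0$. The original proof, which is the only one known to us, has
three stages. The constraint is removed by a set-valued penalization theorem,
in the tradition of \cite{Cl} and \cite{Ye}, which rests on a lemma about cone
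compactness. The sharpness term is then removed by a set-valued difference
rule, modeled on \cite{MNY} and proved through the variational description of
Fr\'{e}chet subgradients. Lastly, a set-valued sum rule is applied, and this in
turn is reduced to the scalar sum rule of \cite{Mo}.

We observe that the conclusion involves $F$ only through the real function
$f(x)=\inf y^{\ast}(F(x))$, and that the hypotheses give two inequalities for
$f$. Adding them shows that $f$ plus a multiple of $d_{M}$ grows linearly away
from $\ox$, and the scalar sum rule finishes the proof. None of the three
set-valued results is needed, and no subgradient of a vector-valued map occurs.
The one theorem we quote for this proof is also used in the original one. The
assumption that $\ox$ is an accumulation point of $M$ disappears, and cone
compactness serves only to make $f$ finite.

The ingredients are known; our contribution is the shorter route. The function
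$f$ is a standard tool in set optimization (see \cite{HS}), and \cite{DF} uses
it for the sum rules. Our estimate is a version of Clarke's exact penalization
argument \cite[Proposition 2.4.3]{Cl}, and the passage from linear growth to a
ball of subgradients is familiar from the theory of sharp minima (see
\cite{BD}, \cite{MNY}). The related papers \cite{DF2} and \cite{DSt} develop
the cancellation law of \cite{DF}. The former also has a tangential condition
for a different kind of sharp solution.

Section 2 contains the definitions and the elementary properties of $f$.
Section 3 treats the calculus rules of \cite{DF}: the formulas in the convex
case, the two sum rules and the difference rule. The optimality condition is
proved in Section 4, which does not use Section 3 and can be read directly
after Section 2.

\bigskip

Throughout, $X$ and $Y$ are real normed spaces, $X^{\ast}$ is the dual of $X$,
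and $B(X,Y)$ is the space of bounded linear operators. We write $B(x,r)$ for an
open ball, $D_{X}$ for the closed unit ball, $\cl A$ for the closure of $A$,
and $d_{A}$ for the distance to $A$. The excess of $A$ over $C$ is
$\exc(A,C)=\sup_{a\in A}d_{C}(a)$.

\section{Preliminaries}

Fix a pointed closed convex cone $K\subset Y$; when $Y=\mathbb{R}$ we take
$K=[0,\infty)$. Let $K^{+}$ be the set of those $y^{\ast}\in Y^{\ast}$ that are
nonnegative on $K$, and for $e\in K\setminus\{0\}$ put
$K_{e}^{+}=\{y^{\ast}\in K^{+}\mid y^{\ast}(e)>0\}$. All set-valued maps have
nonempty values, and functions are regarded as maps with singleton values. The
two subdifferentials below come from \cite{DS} and \cite{DF}, respectively.

\begin{df}
\label{df_sub}Let $F:X\rightrightarrows Y$, $\ox\in X$ and $T\in B(X,Y)$.

(i) $T$ belongs to the Fr\'{e}chet subdifferential $\fs F(\ox)$ if
\[
\exc\bigl(F(x)+K,\,F(\ox)+K+T(x-\ox)\bigr)=o(\Vert x-\ox\Vert)
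\quad\text{as }x\rightarrow\ox.
\]
In other words, for each $\varepsilon>0$ and all $x$ close enough to $\ox$,
\begin{equation}
F(x)\subset F(\ox)+T(x-\ox)+\varepsilon\Vert x-\ox\Vert D_{Y}+K.\label{fr}
\end{equation}

(ii) For $X$ a Banach space, $T$ belongs to the limiting subdifferential
$\partial F(\ox)$ if there are $x_{n}\rightarrow\ox$ and $T_{n}\in\fs F(x_{n})$
such that $T_{n}\rightarrow T$ pointwise and
\begin{equation}
\exc\bigl(F(x_{n})+K,\,F(\ox)+K\bigr)\rightarrow0.\label{att}
\end{equation}
\end{df}

For a real function $f$, the set $\fs f(\ox)$ is the usual Fr\'{e}chet
subdifferential, and (\ref{att}) says that $\liminf f(x_{n})\geq f(\ox)$.
Requiring $f(x_{n})\rightarrow f(\ox)$ instead gives the classical limiting
subdifferential, which we denote by $\partial_{L}f(\ox)$. Thus
\begin{equation}
\fs f(\ox)\subset\partial_{L}f(\ox)\subset\partial f(\ox),\label{chain}
\end{equation}
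and the last two sets agree if $f$ is continuous, as $d_{M}$ is. The scalar sum
rules we need are contained in \cite[Theorems 2.33 and 2.34]{Mo}.

\begin{thm}
\label{th_sum}Let $X$ be an Asplund space. Let $f_{1},f_{2}$ be real functions
on a neighborhood of $\ox$, with $f_{1}$ lower semicontinuous (l.s.c.) and
$f_{2}$ Lipschitz.

(i) One has $\partial_{L}(f_{1}+f_{2})(\ox)\subset\partial_{L}f_{1}(\ox)
+\partial_{L}f_{2}(\ox)$.

(ii) If $x^{\ast}\in\fs(f_{1}+f_{2})(\ox)$ and $\varepsilon>0$, then
$x^{\ast}\in\fs f_{1}(u)+\fs f_{2}(v)+\varepsilon D_{X^{\ast}}$ for some
$u,v\in B(\ox,\varepsilon)$.
\end{thm}

A map $F$ is upper continuous (u.c.) at $x$ if each open set containing $F(x)$
contains $F(u)$ for all $u$ near $x$. It is lower continuous (l.c.) at $x$ if
each open set meeting $F(x)$ meets $F(u)$ for all $u$ near $x$. A set
$A\subset Y$ is $K$-sequentially compact if every sequence $(a_{n})$ in $A$
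admits $(c_{n})\subset K$ such that a subsequence of $(a_{n}-c_{n})$ converges
to a point of $A$.

\begin{lm}
\label{lm_f}Let $F:X\rightrightarrows Y$, $y^{\ast}\in K^{+}\setminus\{0\}$,
$x\in X$, and define $f(u)=\inf y^{\ast}(F(u))$ for $u\in X$.

(i) If $F(x)$ is $K$-sequentially compact, then $f(x)$ is finite.

(ii) If $F$ is u.c. at $x$, then $f$ is l.s.c. at $x$.

(iii) If $f$ is finite around $x$, then $\fs(y^{\ast}\circ F)(x)=\fs f(x)$ and,
for $X$ a Banach space, $\partial(y^{\ast}\circ F)(x)=\partial f(x)$.
\end{lm}

\begin{pf}
(i) If $a_{n}\in F(x)$ and $y^{\ast}(a_{n})\rightarrow-\infty$, then
$y^{\ast}(a_{n}-c_{n})\rightarrow-\infty$ for all $(c_{n})\subset K$, so no
subsequence of $(a_{n}-c_{n})$ converges.

(ii) If $\alpha<f(x)$, the open set $\{y\mid y^{\ast}(y)>\alpha\}$ contains
$F(x)$. Hence $f\geq\alpha$ near $x$.

(iii) The closure of $y^{\ast}(F(u))+[0,\infty)$ is $f(u)+[0,\infty)$.
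Definition \ref{df_sub} involves these sets only through excesses, which do not
change when sets are replaced by their closures.
\end{pf}

\section{Subdifferential calculus}

We begin with upper $K$-convex maps, that is, maps satisfying
\[
(1-\lambda)F(u)+\lambda F(x)\subset F((1-\lambda)u+\lambda x)+K,\quad
\forall u,x\in X,\ \forall\lambda\in(0,1).
\]
The original proof of the next formula uses a conic cancellation law. We cancel
a finite infimum instead, a device that also appears in
\cite[Proposition 3.1]{DSt}.

\begin{pr}
\label{pr_conv}If $F$ is upper $K$-convex and $F(\ox)+K$ is closed, then
\[
\fs F(\ox)=\{T\in B(X,Y)\mid F(x)\subset F(\ox)+T(x-\ox)+K,\ \forall x\in X\}.
\]
If $X$ is a Banach space, this set also equals $\partial F(\ox)$.
\end{pr}

\begin{pf}
The right-hand side is contained in both subdifferentials by definition. For
the converse, put $C(u)=\cl(F(u)+K)$, which is a convex set. We claim that
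\begin{equation}
F(x)-T(x-u)\subset C(u),\quad\forall u,x\in X,\ \forall T\in\fs F(u).
\label{claim}
\end{equation}
Suppose that $y\in F(x)$ and $z=y-T(x-u)\notin C(u)$. Separation gives
$y^{\ast}$ of norm one with $y^{\ast}(z)<m:=\inf y^{\ast}(C(u))$. As $m$ is
finite, $y^{\ast}\in K^{+}$ and $m=\inf y^{\ast}(F(u))$. Given
$\varepsilon>0$, convexity and (\ref{fr}) yield, for small $\lambda>0$,
\[
(1-\lambda)F(u)+\lambda z\subset
F(u)+\varepsilon\lambda\Vert x-u\Vert D_{Y}+K.
\]
Hence $(1-\lambda)m+\lambda y^{\ast}(z)\geq m-\varepsilon\lambda\Vert
x-u\Vert$, that is, $y^{\ast}(z)\geq m-\varepsilon\Vert x-u\Vert$. Letting
$\varepsilon\rightarrow0$ gives a contradiction. This proves (\ref{claim}), and
$u=\ox$ gives the first assertion.

Now let $T\in\partial F(\ox)$, with $x_{n}$ and $T_{n}$ as in Definition
\ref{df_sub}, and let $y\in F(x)$. By (\ref{claim}) and (\ref{att}), the
distance from $y-T_{n}(x-x_{n})$ to $C(\ox)$ tends to $0$. By the uniform
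boundedness principle, these points converge to $y-T(x-\ox)$, which therefore
lies in $C(\ox)=F(\ox)+K$.
\end{pf}

\begin{rmk}
If $A$ is $K$-sequentially compact, then $A+K$ is closed. Indeed, let
$a_{n}+k_{n}\rightarrow z$ with $a_{n}\in A$, $k_{n}\in K$. Along a subsequence
$a_{n}-c_{n}\rightarrow a\in A$ with $c_{n}\in K$, so
$z-a=\lim(k_{n}+c_{n})\in K$. Thus Proposition \ref{pr_conv} contains
\cite[Propositions 3.5 and 3.16]{DF}, without their assumption that $D_{Y}+K$
is closed.
\end{rmk}

We turn to sums. A map $F$ is $K$-Lipschitz around $\ox$ if there are $L>0$ and
$e\in K\setminus\{0\}$ with $F(x)+L\Vert x-u\Vert e\subset F(u)+K$ for all
$x,u$ near $\ox$. The next statement covers \cite[Propositions 3.13 and
3.17]{DF}.

\begin{pr}
\label{pr_sum}Let $F_{1},F_{2}:X\rightrightarrows Y$ have $K$-sequentially
compact values, and let $\ox\in X$ and $y^{\ast}\in K^{+}\setminus\{0\}$.

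(i) Suppose that both maps are upper $K$-convex, and that $X$ is finite
dimensional or $F_{1}$ is l.c. at some point. Then
\[
y^{\ast}\circ\fs(F_{1}+F_{2})(\ox)\subset
\fs(y^{\ast}\circ F_{1})(\ox)+\fs(y^{\ast}\circ F_{2})(\ox).
\]

(ii) Suppose that $X$ is Asplund, $F_{1}$ is u.c. around $\ox$, and $F_{2}$ is
$K$-Lipschitz around $\ox$. Then
\[
y^{\ast}\circ\partial(F_{1}+F_{2})(\ox)\subset
\partial(y^{\ast}\circ F_{1})(\ox)+\partial(y^{\ast}\circ F_{2})(\ox).
\]
\end{pr}

\begin{pf}
By Lemma \ref{lm_f}, the functions $f_{i}=\inf y^{\ast}(F_{i}(\cdot))$ are
finite and may replace $y^{\ast}\circ F_{i}$ in the conclusions. Applying
$y^{\ast}$ to (\ref{fr}) and taking infima, we get
\begin{equation}
y^{\ast}\circ\fs(F_{1}+F_{2})(x)\subset\fs(f_{1}+f_{2})(x),\quad\forall x\in X.
\label{scal}
\end{equation}

(i) Both $f_{i}$ are convex. If $F_{1}$ is l.c. at $x$, then $f_{1}<f_{1}(x)+1$
near $x$, so $f_{1}$ is continuous. In finite dimension its continuity is
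automatic. For convex functions $\fs$ is the subdifferential of convex
analysis, which is additive on two finite convex functions when one of them is
continuous (the Moreau--Rockafellar theorem, see \cite[Theorem 2.8.7]{Za}). Now
use (\ref{scal}).

(ii) Around $\ox$, the function $f_{1}$ is l.s.c. and $f_{2}$ is Lipschitz.
Take $T\in\partial(F_{1}+F_{2})(\ox)$, with $x_{n}$ and $T_{n}$ as in
Definition \ref{df_sub}. By (\ref{scal}) and Theorem \ref{th_sum} (ii) at
$x_{n}$, for large $n$, there are $u_{n},v_{n}\rightarrow\ox$ and
\[
u_{n}^{\ast}\in\fs f_{1}(u_{n}),\quad v_{n}^{\ast}\in\fs f_{2}(v_{n})
\quad\text{with}\quad
\Vert y^{\ast}\circ T_{n}-u_{n}^{\ast}-v_{n}^{\ast}\Vert\rightarrow0.
\]
The Lipschitz constant of $f_{2}$ bounds $(v_{n}^{\ast})$, and the dual ball of
an Asplund space is weak$^{\ast}$ sequentially compact (see
\cite[Section 2.2]{Mo}). So, along a subsequence,
$v_{n}^{\ast}\rightarrow v^{\ast}$ and
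$u_{n}^{\ast}\rightarrow y^{\ast}\circ T-v^{\ast}$ pointwise. Both functions
are l.s.c. at $\ox$, so (\ref{att}) holds for them automatically. Hence
$v^{\ast}\in\partial f_{2}(\ox)$ and
$y^{\ast}\circ T-v^{\ast}\in\partial f_{1}(\ox)$.
\end{pf}

\begin{rmk}
Theorem \ref{th_sum} (i) does not directly give part (ii), because the second
inclusion in (\ref{chain}) can be strict. If $f(x)=0$ for $x\leq0$ and
$f(x)=1-x$ for $x>0$, then $\partial_{L}f(0)=[0,\infty)$, whereas
$-1\in\partial f(0)$.
\end{rmk}

The difference rule \cite[Proposition 3.21]{DF} follows from the definition
alone.

\begin{pr}
Let $F:X\rightrightarrows Y$, $g:X\rightarrow Y$ and $t\in\fs g(\ox)$. Then
\[
\fs(F-g)(\ox)\subset\fs F(\ox)-t.
\]
If $g=\varphi(\cdot)e$, where $\varphi:X\rightarrow\mathbb{R}$ and
$e\in K\setminus\{0\}$, then $t$ may be replaced in this inclusion by
$y^{\ast}(e)^{-1}(y^{\ast}\circ t)(\cdot)e$, for any $y^{\ast}\in K_{e}^{+}$.
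\end{pr}

\begin{pf}
For the first assertion, add the inclusions (\ref{fr}) for $F-g$ and for $g$.
For the second, applying $y^{\ast}$ to (\ref{fr}) for $g$ shows that
$x^{\ast}=y^{\ast}(e)^{-1}(y^{\ast}\circ t)$ belongs to $\fs\varphi(\ox)$. So,
for each $\varepsilon>0$ and all $x$ near $\ox$,
\[
\bigl(\varphi(x)-\varphi(\ox)-x^{\ast}(x-\ox)
+\varepsilon\Vert x-\ox\Vert\bigr)e\in K.
\]
Thus $x^{\ast}(\cdot)e\in\fs g(\ox)$, and the first assertion applies to it.
\end{pf}

\section{Ideal solutions}

We use the solution concept introduced in \cite{DF}.

\begin{df}
A point $\ox\in M\subset X$ is a local ideal minimum for
$G:X\rightrightarrows Y$ on $M$ if
$G(\ox)\not\subset G(v)+(Y\setminus-K)$ for all $v\in M\setminus\{\ox\}$ near
$\ox$.
\end{df}

A point $\overline{y}$ lies outside $G(v)+(Y\setminus-K)$ exactly when
$\overline{y}-G(v)\subset-K$. Hence a local ideal minimum satisfies
\begin{equation}
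G(v)\subset G(\ox)+K\quad\text{for all }v\in M\text{ near }\ox,\label{ideal}
\end{equation}
the case $v=\ox$ being trivial (compare \cite[Remark 4.4]{DF}). We can now
prove the main result.

\begin{pr}
\label{pr_main}Let $X$ be an Asplund space, $F:X\rightrightarrows Y$,
$\ox\in M\subset X$, $e\in K\setminus\{0\}$ and $\ell,\mu,r>0$. Suppose that
$\ox$ is a local ideal minimum for $F(\cdot)-\mu\Vert\cdot-\ox\Vert e$ on $M$,
and that
\begin{equation}
F(u)+\ell\Vert u-v\Vert e\subset F(v)+K,\quad
\forall u\in B(\ox,r)\setminus M,\ \forall v\in B(\ox,r)\cap M.\label{lip}
\end{equation}
Then
\begin{equation}
\mu y^{\ast}(e)D_{X^{\ast}}\subset\partial(y^{\ast}\circ F)(\ox)
+(\ell+\mu)y^{\ast}(e)\,\partial d_{M}(\ox)\label{opt}
\end{equation}
for each $y^{\ast}\in K_{e}^{+}$ such that $f=\inf y^{\ast}(F(\cdot))$ is
finite and l.s.c. around $\ox$. In particular, if $F$ has $K$-sequentially
compact values and is u.c. around $\ox$, then (\ref{opt}) holds for all
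$y^{\ast}\in K_{e}^{+}$.
\end{pr}

\begin{pf}
Both sides of (\ref{opt}) are positively homogeneous in $y^{\ast}$, so assume
$y^{\ast}(e)=1$. Apply $y^{\ast}$ to (\ref{ideal}), with
$G=F-\mu\Vert\cdot-\ox\Vert e$, and to (\ref{lip}), and take infima. After
decreasing $r$, we obtain for all $v\in B(\ox,r)\cap M$ and
$u\in B(\ox,r)\setminus M$
\begin{align}
f(v) &\geq f(\ox)+\mu\Vert v-\ox\Vert,\label{a}\\
f(u)+\ell\Vert u-v\Vert &\geq f(v).\label{b}
\end{align}
Combining these and using the triangle inequality, we find
\[
f(u)+(\ell+\mu)\Vert u-v\Vert\geq f(\ox)+\mu\Vert v-\ox\Vert+\mu\Vert u-v\Vert
\geq f(\ox)+\mu\Vert u-\ox\Vert.
\]
If $\Vert u-\ox\Vert<r/2$, the points of $M$ outside $B(\ox,r)$ are farther
from $u$ than $\ox$ is. The infimum of $\Vert u-v\Vert$ over
$v\in B(\ox,r)\cap M$ is then $d_{M}(u)$, and so
\begin{equation}
f(u)+(\ell+\mu)d_{M}(u)\geq f(\ox)+\mu\Vert u-\ox\Vert,\quad
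\forall u\in B(\ox,r/2);\label{growth}
\end{equation}
for $u\in M$ this is just (\ref{a}). Since $d_{M}(\ox)=0$, inequality
(\ref{growth}) shows that every functional of norm at most $\mu$ is a
Fr\'{e}chet subgradient of $f+(\ell+\mu)d_{M}$ at $\ox$. As $d_{M}$ is
Lipschitz, Theorem \ref{th_sum} (i) and (\ref{chain}) give
\[
\mu D_{X^{\ast}}\subset\partial_{L}\bigl(f+(\ell+\mu)d_{M}\bigr)(\ox)
\subset\partial f(\ox)+(\ell+\mu)\partial d_{M}(\ox).
\]
By Lemma \ref{lm_f} (iii), this is (\ref{opt}). The last assertion follows from
Lemma \ref{lm_f} (i) and (ii).
\end{pf}

\begin{rmk}
The last assertion of Proposition \ref{pr_main} is \cite[Proposition 4.8]{DF},
without the requirement that $\ox$ be an accumulation point of $M$. The proof
also shows that $\partial(y^{\ast}\circ F)(\ox)$ can be replaced in (\ref{opt})
by its subset $\partial_{L}f(\ox)$.
\end{rmk}

The estimate (\ref{growth}) holds in every normed space, and the Asplund
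property enters only through Theorem \ref{th_sum} (i). Every proof must use
some such property of $X$, as the following adaptation of a classical
construction (see \cite{FM}) shows.

\begin{examp}
Let $Z$ be the space of absolutely summable sequences, whose norm is nowhere
Fr\'{e}chet differentiable (see \cite[Chapter 1]{Ph}). Take
$X=Z\times\mathbb{R}$ with the norm $\Vert z\Vert+|s|$, and
\[
Y=\mathbb{R},\quad M=\{0\}\times\mathbb{R},\quad
F(z,s)=\{|s|-\Vert z\Vert\},\quad\ox=0,\quad e=\ell=\mu=1.
\]
The map $F$ is single-valued and $1$-Lipschitz, and $F-\Vert\cdot\Vert$
vanishes on $M$. So all hypotheses of Proposition \ref{pr_main} hold, except
that $X$ is not Asplund. A Fr\'{e}chet subgradient of $F$ at $(z,s)$ would
restrict to one of $-\Vert\cdot\Vert$ at $z$. The norm itself has a subgradient
at $z$, so it would be Fr\'{e}chet differentiable there. Thus $\fs F$ is empty
everywhere, $\partial F(\ox)=\emptyset$, and (\ref{opt}) fails.
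\end{examp}

\begin{thebibliography}{99}

\bibitem{BD}J.V. Burke, S. Deng, \emph{Weak sharp minima revisited. Part I:
basic theory}, Control and Cybernetics, 31 (2002), 439--469.

\bibitem{Cl}F.H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, New
York, 1983.

\bibitem{DF}M. Durea, E.-A. Florea, \emph{Subdifferential calculus and ideal
solutions for set optimization problems}, arXiv:2311.15644 (2023).

\bibitem{DF2}M. Durea, E.-A. Florea, \emph{Conic cancellation laws and some
applications}, arXiv:2307.07185 (2023).

\bibitem{DSt}M. Durea, E.-C. Stamate, \emph{Dually cone-boundedness of a set
and applications}, arXiv:2601.07517 (2026).

\bibitem{DS}M. Durea, R. Strugariu, \emph{Directional derivatives and
subdifferentials for set-valued maps applied to set optimization}, Journal of
Global Optimization, 85 (2023), 687--707.

\bibitem{FM}M. Fabian, B.S. Mordukhovich, \emph{Nonsmooth characterizations of
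Asplund spaces and smooth variational principles}, Set-Valued Analysis, 6
(1998), 381--406.

\bibitem{HS}A.H. Hamel, C. Schrage, \emph{Directional derivatives and
subdifferentials of set-valued convex functions}, arXiv:1207.5295 (2012).

\bibitem{Mo}B.S. Mordukhovich, \emph{Variational Analysis and Generalized
Differentiation, Vol. I: Basic Theory}, Springer, Berlin, 2006.

\bibitem{MNY}B.S. Mordukhovich, N.M. Nam, N.D. Yen, \emph{Fr\'{e}chet
subdifferential calculus and optimality conditions in nondifferentiable
programming}, Optimization, 55 (2006), 685--708.

\bibitem{Ph}R.R. Phelps, \emph{Convex Functions, Monotone Operators and
Differentiability}, 2nd edition, Springer, Berlin, 1993.

\bibitem{Ye}J.J. Ye, \emph{The exact penalty principle}, Nonlinear Analysis, 75
(2012), 1642--1654.

\bibitem{Za}C. Z\u{a}linescu, \emph{Convex Analysis in General Vector Spaces},
World Scientific, Singapore, 2002.

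\end{thebibliography}

\end{document}
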